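# How Every Local Minimum Generalizes in Extensive-Width Quadratic Networks at Large Sample Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic two-layer network with fewer hidden units than input dimensions has a non-convex training loss. Girardin et al. (2026) predicted the performance of its global minimizer with a replica-symmetric state evolution, and asked whether gradient descent reaches the same macroscopic solution. We study this question for Gaussian inputs in dimension $d\to\infty$, width $p\sim\kappa d$ and $n\sim\alpha d^2$ samples, where $\alpha$ is a sufficiently large constant. We prove that every local minimum has the predicted test error, training loss and weight spectrum, up to an error $e^{-c\alpha}$. The same then holds for the limit of small-step gradient descent from almost every initialization. Two situations are covered, both with an active width constraint. In the first, the labels are noisy and the student is moderately wider than the target. In the second, the target spectrum has a bounded density and $\kappa\in(0,1)$ is arbitrary. The result concerns the network itself and assumes neither Gaussian universality nor replica symmetry.

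## 1 Introduction

Scaling laws are measured on networks produced by gradient methods, whereas sharp theories mostly describe global minimizers. The two agree in convex problems. However, convexity is lost precisely when width becomes a binding constraint.

Girardin et al. (2026) isolate this issue in quadratic networks, where width acts as a rank constraint. They derive heuristic equations for the global minimizer and find that local optimization matches them closely. They leave two problems open: to justify the equations, and to prove that gradient descent reaches the solution they describe. They also identify an obstacle. When the rank cutoff lies inside the bulk of the spectrum, the replicon stability condition fails at every fixed value of $n/d^2$.

We answer both questions at large sample ratio, up to an exponentially small error. The failure of the replicon condition is only logarithmic, and we show that this limits how far any local minimum can depart from the prediction.

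**Model setting.** Let $x_\mu\sim\mathcal N(0,I_d)$ and $\xi_\mu\sim\mathcal N(0,1)$ be independent, and set
$$G_\mu=\frac{x_\mu x_\mu^\top-I}{\sqrt d},\qquad y_\mu=\operatorname{Tr}(S_\star G_\mu)+\sqrt\Delta\,\xi_\mu,\qquad \mu\le n .$$
A network with weights $U\in\mathbb R^{d\times p}$ outputs $\operatorname{Tr}(SG_\mu)$, where $S=UU^\top$. Thus $S$ ranges over the set $\mathcal C_p$ of positive semidefinite matrices of rank at most $p$. The training loss and excess test error are
$$\mathcal L(S)=\sum_{\mu}\big(y_\mu-\operatorname{Tr}(SG_\mu)\big)^2+d\lambda\operatorname{Tr}(S-S_\star),\qquad \mathcal E(S)=\frac1d|S-S_\star|^2 .$$
The penalty is weight decay on $U$, shifted by a constant. The fixed parameter $\lambda\ge0$ is the $\tilde\lambda$ of Girardin et al.

We take $n/d^2\to\alpha$ and $p/d\to\kappa\in(0,1)$. The target $S_\star\succeq0$ is deterministic, and its spectral distribution converges weakly to a probability measure $\mu_\star$. Outlying eigenvalues of any size are allowed. With $\kappa_\star=\mu_\star((0,\infty))$, we assume one of the following.

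- **(W) Wide student:** $\Delta>0$ and $\kappa_\star<\kappa<(1+\kappa_\star)/2$.
- **(N) Narrow student:** $\mu_\star$ has a bounded density, and $\Delta\ge0$.

Let $F(U)=\frac{d}{4n}\mathcal L(UU^\top)$. We call $S=UU^\top$ a *second-order point* if $|\nabla F(U)|\le1/d$ and $\nabla^2F(U)\succeq-I/d$. Local and global minima are second-order points.

**Summary of main results.** Under (W) or (N), and for large $\alpha$:

- All second-order points obey the state evolution up to $e^{-c\alpha}$ (Result 1). Its expansion in $1/\alpha$ is therefore correct to every order, for every local minimum.
- Gradient flow and small-step gradient descent reach the test error and training loss of the global minimizer to the same accuracy (Result 2).

**Further related works.** Erba et al. (2025) treat the convex case $p\ge d$, and Defilippis et al. (2026) derive its scaling laws. For $p<d$, Martin et al. (2026) obtain the same equations as Girardin et al. by a non-rigorous analysis of gradient flow with Gaussian measurement matrices.

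Recent landscape theorems for factored matrix recovery (McRae and Zhang, 2026; McRae, 2026) bound the error of all second-order points up to a constant factor, when the width is at least the rank of the target. Sharp descriptions of non-convex empirical risk minimization are available for models with a fixed number of indices, under a replicon or trivialization condition (Vilucchio et al., 2025; Asgari et al., 2025; Montanari and Saeed, 2026). Here the number of indices grows with $d$, the predicted replicon condition fails, and the width may be below the rank of the target.

Our proof borrows several ideas. Locating critical points by a first moment follows the Kac–Rice approach of Fan et al. (2021) and Asgari et al. (2025). Huang and Sellke (2023) extended that approach to approximate critical points in spin glasses. The iteration over minors in Lemma 5 is inspired by Erdős et al. (2010). Lemma 7 uses the Lindeberg method, as in Bandeira and Maillard (2025), and the conditioning on low-rank and sparse parts of Misiakiewicz and Wen (2026). Those two works compare optimal values, whereas we must transfer critical points.

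**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Eigenvalues are in decreasing order, and those of $S$ are $s_i$. The matrix $Z$ is GOE with off-diagonal variance $1/d$, and $\Pi$ is the nearest-point projection onto $\mathcal C_p$. Constants $c,C>0$ may depend on $(\kappa,\mu_\star,\Delta,\lambda)$ but not on $\alpha$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ at fixed $\alpha$.

## 2 State evolution for all local minima

The prediction is expressed through a denoising problem:
$$\Phi(\delta,b)=\lim_{d\to\infty}\frac1d\,\mathbb E\min_{S\in\mathcal C_p}\Big\{|S-S_\star|^2-2\langle\delta Z-bI,\,S-S_\star\rangle\Big\}.$$
The minimizer is $\Pi(S_\star+\delta Z-bI)$. The state evolution for $(\delta,t)$, with $b=\lambda/(4\alpha t)$, reads
$$t=1+\frac{\partial_1\Phi}{4\alpha\delta},\qquad 2\alpha\delta^2-\frac\Delta2=\Phi-\delta\,\partial_1\Phi-b\,\partial_2\Phi. \tag{1}$$
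This is the system in Result 1 of Girardin et al., with their $\epsilon$ equal to $1/(4\alpha t)$. Its predictions are
$$\mathcal E_{\rm RS}=2\alpha\delta^2-\frac\Delta2,\qquad \mathcal L_{\rm RS}=4\alpha^2t^2\delta^2+\frac\lambda2\,\partial_2\Phi,\qquad \bar s_i=\big(\mathbb E\,\lambda_i(S_\star+\delta Z-bI)\big)_+ .$$

**Result 1 (All local minima obey the state evolution).** *Assume (W) or (N). There are $\alpha_0,c>0$, depending only on $(\kappa,\mu_\star,\Delta,\lambda)$, such that the following holds for $\alpha\ge\alpha_0$. System (1) has exactly one solution with $\delta>0$ and $t\ge1/2$. With probability tending to one, every second-order point $S$ has rank $p$ and satisfies*
$$\big|\mathcal E(S)-\mathcal E_{\rm RS}\big|+\Big|\frac{\mathcal L(S)}{d^2}-\mathcal L_{\rm RS}\Big|+\frac1d\sum_{i\le p}(s_i-\bar s_i)^2\le e^{-c\alpha}.$$

The proof is in Appendices A–E. It compares two numbers attached to a second-order point. Positivity of the Hessian yields a number $t_0$ for which $S$ is nearly the projection of a gradient step of length $1/t_0$. The training residuals yield a number $\sqrt\rho$ for which a step of length $1/\sqrt\rho$ looks like the target plus Gaussian noise. The state evolution holds when these two numbers coincide.

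Suppose that $a=t_0-\sqrt\rho$ is positive. In a first-moment count, this mismatch costs order $\alpha a^2d^2$ in the exponent. It can be repaid only by pairs of eigenvalues on opposite sides of the rank cutoff. Eigenvalue repulsion limits their contribution to order $a^2\log(1/a)\,d^2$. Hence $\log(1/a)\ge c\alpha$.

## 3 Consequences for training and for power-law targets

**Result 2 (Gradient descent).** *In the setting of Result 1, the following holds with probability tending to one. From Lebesgue-almost every initialization, gradient flow on $F$ converges to a point satisfying the bound of Result 1. Given any ball of initializations, the same is true of gradient descent with a small enough step size. The limit has the same $\mathcal E$ and $\mathcal L/d^2$ as every global minimizer, up to $2e^{-c\alpha}$.*

*Proof.* By (3) below, $F$ is a coercive polynomial. Trajectories are therefore bounded, and they converge to a critical point by the Łojasiewicz inequality (Absil et al., 2005). By the center-stable manifold theorem, the initializations whose limit has a negative Hessian eigenvalue form a null set (Panageas and Piliouras, 2017). All other limits, and all global minimizers, are second-order points. ∎

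**Power-law targets with noise.** Girardin et al. use eigenvalues proportional to $\sqrt d\,i^{-\gamma}$ with $\gamma>1/2$. Then $\mu_\star=\delta_0$, and (W) holds for $\Delta>0$ and $\kappa<1/2$. Take $\lambda=0$, and let $m_\kappa$ be the integral of $x^2$ over the top $\kappa$ fraction of the semicircle law. Then $\Phi(\delta,0)=-m_\kappa\delta^2$, and (1) can be solved explicitly. Up to $e^{-c\alpha}$, every local minimum has
$$\mathcal E=\frac{\Delta\,m_\kappa}{4\alpha-2m_\kappa},\qquad \frac{\mathcal L}{d^2}=\Delta\Big(\alpha-\frac{m_\kappa}2\Big).$$
Since $m_\kappa\sim4\kappa$ for small $\kappa$, this refines the overfitting law $\Delta pd/n$.

**Power-law targets with little or no noise.** Rescale the target so that its eigenvalues are $(i/d)^{-\gamma}$, and let $\Delta\geq0$ and $\lambda$ be fixed in these units. Then (N) holds. By Lemma 1, every local minimum has test error within $C/\alpha$ of $(\kappa^{1-2\gamma}-1)/(2\gamma-1)$. This is the low-width law $p^{1-2\gamma}$, and Result 1 gives all its corrections in $1/\alpha$.

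## 4 Discussion and limitations

In these networks, agreement between local optimization and the replica prediction is a property of the whole landscape. It does not depend on the initialization or on the path taken, and it survives the failure of the replicon condition.

The result has four limitations. It needs a large sample ratio, and we have not computed $\alpha_0$ or $c$. It does not cover $p\ll d$ or the interpolating regimes. It does not cover $\kappa\le\kappa_\star$ when $\mu_\star$ has atoms. Finally, it compares macroscopic quantities only: we do not prove that different local minima are close as matrices, nor that the error vanishes at fixed $\alpha$.

## Appendix A. Preliminaries

Throughout, $\alpha$ is large. Set $\omega=\alpha^{-1/2}$ under (W) and $\omega=1$ under (N).

### A.1 Normalization and quoted results

Let $N=d(d+1)/2$ and $\mathcal V=\mathrm{Sym}(d)\oplus\mathbb R$. For $x\in\mathcal V$, write $x_s$ for its matrix part and $x_0$ for its last coordinate. We identify a matrix $M$ with $(M,0)$. Define $A:\mathcal V\to\mathbb R^n$ and $v=v(S)$ by
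$$(Ax)_\mu=\sqrt{\tfrac d{2n}}\operatorname{Tr}(G_\mu x_s)+\frac{\xi_\mu x_0}{\sqrt n},\qquad v=\big(S-S_\star,\,-\sqrt{\Delta d/2}\big).$$
Then $\mathbb EA^\top A=I$. With $\lambda_0=\lambda d^2/(4n)$,
$$F=\tfrac12|Av|^2+\lambda_0\operatorname{Tr}(S-S_\star),\qquad |v|^2=d\,(\mathcal E+\Delta/2). \tag{2}$$
We call $A$ the *network design*. The *Gaussian design* has i.i.d. $\mathcal N(0,1/n)$ entries, which corresponds to GOE matrices $G_\mu$.

We use four published facts.

**(F1)** For $n\ge N$ i.i.d. isotropic vectors in $\mathbb R^N$ with uniformly subexponential marginals, whose norms are all at most $C\sqrt N$ with probability $1-e^{-\sqrt N}$, the sample covariance is within $C\sqrt{N/n}$ of the identity with probability tending to one (Adamczak et al., 2011). Hence
$$\|A^\top A-I\|\le C\alpha^{-1/2}. \tag{3}$$
For the Gaussian design, (3) holds with probability $1-e^{-c_\alpha n}$.

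**(F2)** Suppose the rows $a$ of $A$ are i.i.d. with covariance $I/n$, and $\operatorname{Var}\langle a,Ma\rangle\to0$ uniformly over $\|M\|\le1$. Then for deterministic $0\preceq D\preceq I$ the Marchenko–Pastur theorem applies to $ADA^\top$ (Bai and Zhou, 2008). In terms of the Shannon transform (Tulino and Verdú, 2004), this gives
$$\log\det(I+ADA^\top)=\min_{t>0}\big\{n(t-1-\log t)+\log\det(I+tD)\big\}+o(n) \tag{4}$$
in expectation.

**(F3)** If an orthogonally invariant matrix has a limiting spectrum $\nu$, adding $S_\star$ gives the limit $\mu_\star\boxplus\nu$ (Collins and Śniady, 2006, after truncating the spectra). By subordination, a bound on the density of $\mu_\star$ also holds for $\mu_\star\boxplus\nu$ (Biane, 1998). Let $\mu_\delta$ be the limiting spectrum of $S_\star+\delta Z$. Its Cauchy transform $\mathcal G$ is continuous up to the real axis, satisfies $|\mathcal G|\le1/\delta$, and solves $\partial_s\mathcal G=-\mathcal G\mathcal G'$ with $s=\delta^2$ (Biane, 1997).

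**(F4)** The orthogonally invariant matrix $\tilde Z=n^{-1/2}\sum_\mu\xi_\mu G_\mu$ has the standard semicircle law as its limiting spectrum. This follows from Wang and Paul (2014), applied separately to the samples with positive and negative $\xi_\mu$.

### A.2 The state evolution

**Lemma 1.** *On $\{0<\delta\le1,\ |b|\le4\delta\}$, the gradient $\nabla\Phi$ is $C$-Lipschitz and $|\partial_1\Phi|\le C\delta$. System (1) has a unique solution with $t\ge1/2$. Any $(\delta,t)$ with $c\le\sqrt\alpha\,\delta\le C$ and $t\in[1/2,2]$ that satisfies (1) up to an error $\varepsilon$ lies within $C\varepsilon$ of this solution.*

*Proof.* The minimum defining $\Phi$ equals $\operatorname{dist}(S_\star+\delta Z-bI,\mathcal C_p)^2-|\delta Z-bI|^2$. The eigenvalues discarded by $\Pi$ are bounded, so the limit exists and
$$\Phi=\max_{\theta\ge0}\Big\{\int\phi_\theta(x-b)\,d\mu_\delta(x)-\kappa\theta^2\Big\}-\delta^2-b^2,\qquad \phi_\theta(y)=\min(y,\theta)^2 .$$
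At the maximum, $\theta=(q-b)_+$, where $q$ is the upper $\kappa$-quantile of $\mu_\delta$. Let $D$ be the supremum of the density of $\mu_\delta$. Under (W), Weyl's inequality gives $q\le2\delta$, and $D\le1/\delta$. Under (N), both $q$ and $D$ are bounded. In each case $\theta D\le C$.

Fix this $\theta$, and let $J(s,b)$ be the integral above, with $s=\delta^2$. Integrate by parts using the equation for $\mathcal G$ and the bound $|\operatorname{Im}\mathcal G^{j+1}|\le(j+1)\delta^{-j}|\operatorname{Im}\mathcal G|$. For $j=0,1,2$ this gives
$$|\partial_s^j\partial_b^{2-j}J|\le\delta^{-j}\int|\phi_\theta''(x-b)|\,d\mu_\delta\le\delta^{-j}(2+2\theta D).$$
Since $\phi_\theta'$ is a 2-Lipschitz function plus one jump of size $2\theta$,
$$|\partial_sJ|=\Big|\frac12\iint\frac{\phi_\theta'(x-b)-\phi_\theta'(x'-b)}{x-x'}\,d\mu_\delta\,d\mu_\delta\Big|\le1+4\theta D .$$
Thus $\Phi$ is touched from below at every point by a function whose Hessian in $(\delta,b)$ is bounded by $C$. It is also concave, as a limit of minima of affine functions. This proves the first assertion.

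Put $R=\Phi-\delta\partial_1\Phi-b\partial_2\Phi$. It is locally $C\delta$-Lipschitz. By concavity, it is the limit of $d^{-1}\mathbb E|\Pi(S_\star+\delta Z-bI)-S_\star|^2$. Hence $\sqrt R$ lies between $r_\star$ and $r_\star+2(\delta^2+b^2)^{1/2}$, where $r_\star=\lim d^{-1/2}\operatorname{dist}(S_\star,\mathcal C_p)$. Both assumptions give $\Delta/2+r_\star^2>0$.

It follows that any solution with $t\ge1/2$ has $(\sqrt\alpha\,\delta,t)\in[c,C]\times[1/2,2]$. The map
$$(\sqrt\alpha\,\delta,\ t)\mapsto\Big(\sqrt{\Delta/4+R/2},\ \ 1+\frac{\partial_1\Phi}{4\alpha\delta}\Big)$$
preserves this rectangle and has Lipschitz constant at most $C/\alpha$. The remaining assertions follow by contraction. ∎

### A.3 Geometry of second-order points

For an orthonormal frame $(u_i)$, let $(e_{ij})_{i\le j}$ be the orthonormal basis of $\mathrm{Sym}(d)$ with $e_{ij}\propto u_iu_j^\top+u_ju_i^\top$.

Suppose $S\succeq0$ has rank $p$ and $B$ is symmetric with $BS=0$. Choose a frame with $Su_i=s_iu_i$ for $i\le p$ and $Bu_j=\beta_ju_j$ for $j>p$. The tangent space to $\mathcal C_p$ at $S$ is $\mathcal T=\operatorname{span}\{e_{ij}:i\le p\}$. Define the *curvature* $K$ on $\mathcal T$ as the diagonal operator with entries
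$$k_{ij}=-\beta_j/s_i\quad(i\le p<j),\qquad k_{ij}=0\quad(i\le j\le p).$$
Set $H=K+(A^\top A)_{\mathcal T}$, where the subscript denotes compression, and $\nu_d=\frac1n\sum\delta_{k_{ij}}$.

**Lemma 2.** *There is $\kappa'<\kappa$ such that, with probability tending to one, every second-order point satisfies:*

*(a) $c\omega\le s_p\le s_{\lfloor\kappa'd\rfloor}\le C\omega$ and $cd\le|v|^2\le Cd$;*

*(b) there is $B$ with $BS=0$, $B\preceq5s_pI$ and $|B+(A^\top Av)_s+\lambda_0I|=o(1)$;*

*(c) $k_{ij}\ge-5$ and $H\succeq-o(1)$.*

*Proof.* Work on the event (3), so that $\|A\|^2\le2$. Put $B_0=-(A^\top Av)_s-\lambda_0I$. Then $\nabla F=-2B_0U$ and
$$\nabla^2F[V,V]=|A(UV^\top+VU^\top)|^2-2\langle B_0,VV^\top\rangle. \tag{5}$$
Take $V=ue^\top$, with $u$ an arbitrary unit vector and $e$ the smallest right singular vector of $U$. This gives $B_0\preceq(4s_p+1/d)I$.

Let $S_1$ be the part of $S$ with eigenvalues at least $1/d$, and let $B$ be the compression of $B_0$ to $\ker S_1$. The gradient bound gives $|S-S_1|+|B-B_0|=o(1)$. Consequently
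$$Y:=S_1+B=S_\star+E,\qquad E=((I-A^\top A)v)_s-\lambda_0I+o(1),$$
and $|E|\le C\alpha^{-1/2}|v|+C\sqrt d/\alpha$.

Fix $0<\kappa''<\kappa'<\kappa$, with $\kappa''>\kappa_\star$ under (W). The eigenvalue $q=\lambda_{\lfloor\kappa''d\rfloor}(S_\star)$ is $o(1)$ under (W) and at most $C$ under (N). Weyl's inequality gives
$$s_{\lfloor\kappa'd\rfloor}\le q+C|E|/\sqrt d+o(1).$$
The negative part of $B$ is that of $Y$, and has norm at most $|E|$ because $S_\star\succeq0$. Therefore
$$|S-S_\star|\le|B|+|E|+o(1)\le Cq\sqrt d+C|E|+o(\sqrt d).$$
For large $\alpha$ the term in $|S-S_\star|$ on the right can be absorbed. We obtain $|S-S_\star|\le C\omega\sqrt d$ and the upper bounds in (a). The lower bound on $|v|$ follows from $\Delta/2+r_\star^2>0$.

Next, $Y$ has at most $p$ eigenvalues above $4s_p+1/d$. We show that it has more than $p$ above $c\omega$.

Under (N), $S_\star$ has $(\kappa+c)d$ eigenvalues above $c$, and $|E|^2\le Cd/\alpha$. The claim follows from the Hoffman–Wielandt inequality.

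Under (W), $Y$ is within $C\sqrt d/\alpha$ of $S_\star+\delta_0\tilde Z$, where $\delta_0^2=\Delta/(4\alpha)$. By (F3) and (F4), the latter has limiting spectrum $\mu_{\delta_0}$. Rescale by $\delta$ in the equation $\mathcal G(\zeta)=\int(\zeta-x-\delta^2\mathcal G(\zeta))^{-1}d\mu_\star(x)$ and let $\delta\to0$. A mass $\kappa_\star$ escapes to $+\infty$, and the rest tends to a centered semicircle law. Since $\kappa<(1+\kappa_\star)/2$, we get $\mu_{\delta_0}([c\delta_0,\infty))\ge\kappa+c$. Hoffman–Wielandt again proves the claim.

Thus $s_p\ge c\omega$ and $S_1=S$, which proves (a) and (b). Every $X=\sum X_{ij}e_{ij}\in\mathcal T$ equals $UV^\top+VU^\top$ for some $V$ with $|V|^2\le|X|^2/s_p$. For this $V$ one has $2\langle B,VV^\top\rangle=\sum_{i\le p<j}\beta_jX_{ij}^2/s_i$. Now (5) gives (c). ∎

## Appendix B. Two random matrix estimates

### B.1 The Hessian, uniformly over the landscape

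Call $A$ *$\varepsilon$-regular* if (3) holds and if (4) holds with error at most $\varepsilon n$ for every $0\preceq D\preceq I$ on $\mathrm{Sym}(d)$ that is diagonal in the basis $(e_{ij})$ of some frame.

**Lemma 3.** *For each $\varepsilon>0$, the network design is $\varepsilon$-regular with probability tending to one. The Gaussian design is $\varepsilon$-regular with probability $1-e^{-c_{\alpha,\varepsilon}n}$.*

*Proof.* For a row $a$ of the network design, the Gaussian Poincaré inequality in $(x,\xi)$ gives $\operatorname{Var}\langle a,Ma\rangle=O(d/n)$ when $\|M\|\le1$. So (F2) applies to both designs.

Fix $D$. Adding a row $a$ increases the left side of (4) by $\log(1+\langle a,Ma\rangle)$, where $0\preceq M\preceq I$ depends on the other rows. The difference between this increase and $\log(1+\operatorname{Tr}M/n)$ tends to zero in probability, uniformly in $M$. All its exponential moments are bounded, because all moments of $|a|$ are.

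Each increment of the Doob martingale over rows therefore has conditional moment generating function $1+o(1)$ at every fixed argument. Hence a deviation of size $\varepsilon n$ has probability at most $e^{-Ln}$ for every fixed $L$, once $d$ is large.

The admissible $D$ have an operator-norm $\varepsilon$-net of size $(C/\varepsilon)^{2d^2}$. On the event (3), both sides of (4) are $CN$-Lipschitz in that norm. A union bound concludes the proof. ∎

For a finite measure $\nu$ on $[-5,\infty]$, define
$$f(t)=t-1-\log t+\int\log\frac{|k+t|}{k+6}\,d\nu(k).$$

**Lemma 4.** *Let $A$ be $o(1)$-regular, and let $\nu_d\to\nu$ weakly on $[-5,\infty]$. Then $\frac1n\sum\delta_{\lambda_i(H)}$ converges to a limit that depends only on $\nu$. Call $\nu$ stable if this limit is supported on $[0,\infty]$. For stable $\nu$ there is $t_0\in[1-\alpha^{-1/2},1]$ such that $k+t_0>0$ holds $\nu$-almost everywhere, and*
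$$1-\frac1{t_0}+\int\frac{d\nu}{k+t_0}=0,\qquad \int\frac{t_0^2\,d\nu}{(k+t_0)^2}\le1, \tag{6}$$
$$\lim_{\eta\downarrow0}\ \lim_{d\to\infty}\ \frac1n\log\frac{\det(|H|+\eta)}{\det(K+6)}=f(t_0). \tag{7}$$
*Here $|H|=(H^2)^{1/2}$. Moreover, $f$ is nondecreasing on $[t_0,\infty)$.*

*Proof.* For $\zeta\le-6$, apply (4) with $D=(K-\zeta)^{-1}$:
$$\frac1n\log\frac{\det(H-\zeta)}{\det(K+6)}\to\min_{t>0}\Big\{t-1-\log t+\int\log\frac{k-\zeta+t}{k+6}\,d\nu\Big\}. \tag{8}$$
This determines the limiting spectrum. Let $\psi$ be its Stieltjes transform and $\psi_\nu$ that of $\nu$. Differentiating (8) shows that the minimizer is $t(\zeta)=1/(1+\psi(\zeta))$ and that
$$\psi(\zeta)=\psi_\nu\big(\zeta-t(\zeta)\big). \tag{9}$$
Identity (9) extends analytically to the upper half-plane.

Suppose $\nu$ is stable. Then $\psi$ is analytic and nonnegative on $(-\infty,0)$. The map $\zeta\mapsto\zeta-t(\zeta)$ has derivative $1+t^2\psi'\ge1$ there, and its image is $(-\infty,-t_0)$ with $t_0=t(0^-)$. By (9), $\psi_\nu$ continues analytically, with real values, across this image. So $\nu$ has no mass below $-t_0$.

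Thus (9), and (8) evaluated at $t=t(\zeta)$, hold for all $\zeta<0$. Differentiating (9) gives $t^2\psi_\nu'=t^2\psi'/(1+t^2\psi')<1$. Since $\nu$ has mass at most $1/(2\alpha)$, Cauchy–Schwarz gives $1-t=t\psi\le\alpha^{-1/2}$. Let $\zeta=-\eta\uparrow0$. Monotone convergence yields (6) and (7), and (6) excludes an atom at $-t_0$.

Finally, $\int(1+k/t)^{-2}d\nu$ is convex in $1/t$. It is at most one both at $t=t_0$ and at $t=\infty$. Hence $f''\ge0$ on $(t_0,\infty)$, while $f'(t_0)=0$. ∎

### B.2 Overcrowding of eigenvalues

**Lemma 5.** *Fix $\delta,r>0$, and let $M$ be a deterministic symmetric matrix. Let $D=1/\delta$, or let $D$ bound the density of a limiting spectrum of $M$. For every $L$ there is $C_L$, depending only on $L$, such that uniformly in $E\in\mathbb R$ and $m\ge C_LDrd$,*
$$\mathbb P\big(M+\delta Z\text{ has at least }m\text{ eigenvalues in }[E-r,E+r]\big)\le e^{-Lm^2+o(d^2)} .$$

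*Proof.* We may take $M$ diagonal and $m\le d$. Put $\zeta=E+ir$. Consider a principal minor of $M+\delta Z$, with resolvent $R$ at $\zeta$, and put $u=\operatorname{Im}\operatorname{Tr}R/d$. On the event in question, interlacing gives $u\ge m/(4rd)$ whenever at most $m/4+1$ indices have been deleted.

For an index $i$ of the minor, let $R^{(i)}$ be the resolvent after deleting $i$, and let $z_i$ be the corresponding column of $Z$. Schur's formula gives
$$1/R_{ii}=M_{ii}-\zeta+\delta Z_{ii}-\delta^2q_i,\qquad q_i=z_i^\top R^{(i)}z_i .$$
Set $\bar q_i=\operatorname{Tr}R^{(i)}/d$ and $u_i=\operatorname{Im}\bar q_i$. For a large constant $Q$, call $i$ *bad* if $u_i\ge m/(4rd)$ and at least one of the following holds:
$$|q_i-\bar q_i|>Qu_i,\qquad \operatorname{Im}q_i<u_i/Q,\qquad |\delta Z_{ii}|>Q(r+\delta^2u_i).$$

Condition on the smaller minor, and write $m_i=rdu_i$. The three events have small probability:

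- We have $\|R^{(i)}\|\le1/r$ and $|R^{(i)}|^2=du_i/r$. By the Hanson–Wright inequality, the first has probability at most $4e^{-cQm_i}$.
- The variable $rd\operatorname{Im}q_i$ is a sum of independent $\chi_1^2$ variables with weights in $[0,1]$ of total $m_i$. Chernoff's bound gives $(e^2/2Q)^{m_i/2}$ for the second.
- The third has probability at most $2e^{-Q^2m_i}$.

So $i$ is bad with conditional probability at most $7Q^{-cm}$, where $c$ is absolute.

Suppose that no index is bad. Put $w=r+\delta^2u$ and $E'=E+\delta^2\operatorname{Re}\operatorname{Tr}R/d$. Since $|\bar q_i-\operatorname{Tr}R/d|\le1/(rd)$, for large $d$ we have
$$|1/R_{ii}-(M_{ii}-E')|\le5Qw,\qquad |\operatorname{Im}(1/R_{ii})|\ge w/(2Q).$$
Therefore
$$u\le\frac{C_Q}d\sum_i\frac{w}{(M_{ii}-E')^2+w^2}.$$
The right side is at most $C_Q/(\delta^2u)$. If the limiting density of $M$ is bounded by $D$, it is also at most $C_Q\pi D+o(1)$, because $w\ge r$. In either case $u\le C_Q'D$, which contradicts $u\ge C_LD/4$ when $C_L$ is large.

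Hence there is a bad index. Delete it and repeat, $\lfloor m/4\rfloor$ times. There are at most $d^m=e^{o(d^2)}$ sequences of indices. For each sequence the conditional probabilities multiply, starting from the smallest minor. Choosing $Q$ large in terms of $L$ concludes the proof. ∎

The proof is uniform over $\delta$ and $r$ in compact subsets of $(0,\infty)$, and over families of matrices $M$ whose spectra converge uniformly.

## Appendix C. Counting approximate critical points in the Gaussian design

The comparison with the network will introduce a deterministic tilt $z\in\mathrm{Sym}(d)$ with $|z|=O(\sqrt d)$. We allow for it now. Under (N), assume that for $w\in[1/2,2]$ the spectrum of $S_\star-wz$ converges to a law with density at most $C$. This convergence is uniform in $w$ by Hoffman–Wielandt.

Let $\mathcal M$ be the set of pairs $(S,g)$, with $S\succeq0$ of rank $p$ and $g\in\mathcal V$, such that
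$$B:=-(g_s+z+\lambda_0I)\quad\text{satisfies}\quad BS=0 .$$
Put $\rho=\langle g,v\rangle/|v|^2$. We restrict $\mathcal M$ to the open region where $1/2<\rho<2$, $|g|<C\sqrt d$ and $cd<|v|^2<Cd$, with constants weaker than those of Lemma 2. This is a manifold of dimension $N+1$. We give it the measure $\mathrm{vol}$ that combines Riemannian volume in $S$ with Lebesgue measure on the affine fibres.

For $t\in[1/2,2]$, define
$$h_t=v-\frac gt,\qquad \delta_t^2=\frac{\rho|v|^2d}{2nt^2},\qquad x_t=\frac{t^2}\rho,$$
$$Y_t=S+\frac Bt=S_\star-\frac{z+\lambda_0I}t+(h_t)_s .$$
Note that $c\le\sqrt\alpha\,\delta_t\le C$.

**Atypicality.** Let $h^\delta$ be the Gaussian vector in $\mathcal V$ with variance $\tau^2=2\delta^2/d$ per coordinate. Its matrix part is $\delta Z$. We round $\delta$ up to a geometric grid of ratio $1+1/N$. The other parameters below range over grids of mesh $1/d$.

Fix an absolute constant $L$, to be chosen in Appendix E. Let $\mathcal I(h,\delta)$ be the smallest $\mathcal I\ge0$ for which the following two conditions hold.

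**(T1)** We have $|X(h)-\mathbb EX(h^\delta)|\le6\delta\sqrt{\mathcal I/d}$ for each of the 2-Lipschitz functions
$$h_0,\qquad |uh_s-bI-wz|,\qquad \operatorname{dist}(S_\star+uh_s-bI-wz,\mathcal C_p),\qquad |y(h)-\mathbb Ey(h^\delta)| .$$
Here $u\in[1/2,2]$, $|b|\le1$, $w\in[0,2]$, and $y(h)$ is the vector of eigenvalues of $S_\star+h_s$.

**(T2)** For $w\in[1/2,2]$, $|E|\le C$ and $e^{-2\alpha}\le r\le C$, the number $m$ of eigenvalues of $S_\star-wz+h_s$ in $[E-r,E+r]$ satisfies
$$m^2\le\mathcal I/L+C_L(rd/\omega)^2 .$$

There are polynomially many tests. By Gaussian concentration, and Lemma 5 with $D\le C/\omega$ and $8L$ in place of $L$, we can choose $C_L$ so that $\mathbb P(\mathcal I(h^\delta,\delta)>x)\le e^{-2x+o(n)}$ for all $x\ge0$. Hence
$$\mathbb E\,e^{\mathcal I(h^\delta,\delta)}\le e^{o(n)}. \tag{10}$$

**Lemma 6.** *Suppose that, with probability $e^{-o(n)}$, the Gaussian design admits a pair $(S,g)\in\mathcal M$ satisfying Lemma 2(a), $B\preceq5s_pI$ and $|A^\top Av-g|=o(\sqrt d)$. Then one can select for each $d$ an $o(1)$-regular outcome in this event, with the following property.*

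*Take any such pairs, along a subsequence on which $\rho$ converges and $\nu_d$ converges to a stable $\nu$. For every interval $\Lambda\subset[1/2,2]$ of fixed positive length, there are $t\in\Lambda$, $h=h_t+o(\sqrt d)$ and $\delta=\delta_t+o(1)$ such that*
$$\frac{\mathcal I(h,\delta)}n\le\frac1{|\Lambda|}\int_\Lambda\Big[f(t_0)-f(t')+\tfrac12\big(x_{t'}-1-\log x_{t'}\big)\Big]dt'+o(1). \tag{11}$$

*Proof.* **Step 1: a first moment.** Fix $v$. The variable $n|Av|^2/|v|^2$ is $\chi_n^2$. Given that it equals $n\rho$, the vector $A^\top Av$ is $\rho v$ plus a Gaussian vector in $v^\perp$ with variance $\rho|v|^2/n$ per coordinate.

The component of $h_t$ along $v$ is $(1-\rho/t)v$, and its orthogonal component is $-g_\perp/t$. Let $\gamma_\delta$ be the density of $h^\delta$. Stirling's formula shows that the density $\pi_v$ of $A^\top Av$ satisfies
$$\pi_v(g)\le C\,t^{-N-1}\,\gamma_{\delta_t}(h_t)\,e^{n\Gamma(t)}, \tag{12}$$
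where
$$\Gamma(t)=\frac{(t-\rho)^2}{2\rho}-\frac{\rho-1-\log\rho}2=\frac{x_t-1-\log x_t}2-(t-1-\log t).$$
Rounding $\delta_t$ up changes only the constant in (12).

Rotating $u_i$ towards $u_j$ changes $S$ and $B$ in the direction $e_{ij}$, in the ratio $s_i:-\beta_j$. The map $(S,g)\mapsto h_t$ therefore has Jacobian $t^{-N-1}|\det(K+t)|$ with respect to $\mathrm{vol}$. Where this is nonzero, $S$ is obtained from $Y_t$ by keeping a subset of its eigenvalues. So the map is at most $2^d$-to-one there. Define
$$W(S,g)=\int_{1/2}^2e^{\mathcal I(h_t,\delta_t)-n\Gamma(t)}\,|\det(K+t)|\,dt .$$
By the area formula, (10) and (12), summed over the grid of values of $\delta$,
$$\int_{\mathcal M}W\,\pi_v(g)\,d\mathrm{vol}\le e^{o(n)} .$$

Let $\mathbb B$ be the ball of radius $\varepsilon\sqrt d$ in $\mathcal V$. On $g+\mathbb B$, the explicit density $\pi_v$ varies by a factor at most $e^{O(\varepsilon n)}$. By Markov's inequality, with probability at least $1-e^{-\varepsilon n}$,
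$$\int_{\mathcal M}W\,\mathbf 1\{A^\top Av-g\in\mathbb B\}\,d\mathrm{vol}\le e^{O(\varepsilon n)}\,|\mathbb B| . \tag{13}$$
Let $\varepsilon=\varepsilon_d\to0$ slowly. By Lemma 3, the event in the hypothesis contains an $o(1)$-regular outcome satisfying (13). We may also arrange that $|A^\top Av-g|\le\varepsilon^2\sqrt d$. Select such an outcome.

**Step 2: the volume around one approximate solution.** Since $B\preceq5s_pI$, the spectrum of $Y_{20}$ has a gap between $s_p/4$ and $s_p$. Near our pair, $h_{20}$ is therefore a chart of $\mathcal M$. In this chart $S=\phi(Y_{20})$, where $\phi$ is smooth, vanishes below $s_p/3$ and is the identity above $2s_p/3$. Also
$$d\mathrm{vol}=20^{N+1}\det(K+20)^{-1}\,dh_{20}.$$

The derivative of $\phi$ at $Y_{20}$ is $\chi=20(K+20)^{-1}$ on $\mathcal T$ and zero on $\mathcal T^\perp$. The function $\phi''$ is smooth and compactly supported. Its Fourier representation bounds the Taylor remainder for a perturbation $X$ by $O(\|X_s\|\,|X|)$.

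In the chart, $A^\top Av-g=(A^\top A-20)v+20h_{20}$. With respect to $\mathcal T\oplus\mathcal T^\perp$, its derivative is
$$\mathcal D=\begin{pmatrix}H\chi&0\\ *&20I\end{pmatrix},$$
where the lower left block is bounded. Fix $\eta>0$, and let $\mathcal D_\eta$ be obtained by replacing $H$ with $|H|+\eta$. Then $|\mathcal DX|\le|\mathcal D_\eta X|$ for all $X$. Because $K-H$ is bounded, $\|\mathcal D_\eta^{-1}\|=O(1/\eta)$. Moreover
$$\det\mathcal D_\eta=20^{N+1}\det(|H|+\eta)/\det(K+20).$$

Consider the ellipsoid $(1-\sqrt\varepsilon)\mathcal D_\eta^{-1}\mathbb B$. A uniform point $X$ in it is sub-Gaussian with parameter $O(\varepsilon/(\eta\sqrt d))$. A net argument on the sphere of $\mathbb R^d$ shows that $\|X_s\|=O(\varepsilon/\eta)$ on at least half of the ellipsoid.

On that half, the Taylor remainder is $O(\varepsilon^2\sqrt d/\eta^2)$. So the perturbed pair $(S',g')$ satisfies $A^\top Av'-g'\in\mathbb B$ for large $d$. Comparing with (13), we find a perturbed pair, with curvature $K'$, such that
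$$\frac{W(S',g')}{\det(K'+20)}\le e^{o(n)}\,\frac{\det(|H|+\eta)}{\det(K+20)} . \tag{14}$$

**Step 3: conclusion.** The eigenvalues $s_i$ and $\beta_j$ have moved by $o(1)$, so the curvature measure of $K'$ also converges to $\nu$. The function
$$k\mapsto\frac1{|\Lambda|}\int_\Lambda\log\frac{|k+t|}{k+20}\,dt$$
is bounded and continuous on $[-6,\infty]$. Restrict the integral defining $W$ to $\Lambda$ and apply Jensen's inequality. Then (14) and (7) bound the average of $\mathcal I(h'_t,\delta'_t)/n$ over $\Lambda$ by the right side of (11), once $\eta\to0$ slowly. Choose $t$ for which $\mathcal I(h_t',\delta_t')$ is at most this average. ∎

## Appendix D. From the network to the Gaussian design

**Lemma 7.** *Let $\mathcal P_d$ be deterministic sets of pairs $(v,g)$ of norm $O(\sqrt d)$, with $v_0=-\sqrt{\Delta d/2}$. Let $E_1,E_2,\dots$ be deterministic sequences of symmetric matrices, each of bounded operator norm. Suppose that, with probability bounded away from zero, the network design satisfies $A^\top Av=g$ for some $(v,g)\in\mathcal P_d$. Then along a subsequence there is a deterministic $z\in\mathrm{Sym}(d)$, with $|z|=O(\sqrt d)$, such that:*

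*(i) $\langle z,E_l\rangle=o(d)$ for every $l$;*

*(ii) for every $w$, the spectrum of $S_\star-wz$ converges to the free convolution of $\mu_\star$ with some probability measure;*

*(iii) with probability $e^{-o(n)}$, the Gaussian design satisfies $|g-A^\top Av-z|=o(\sqrt d)$ and $\langle z,v\rangle\ge-o(d)$ for some $(v,g)\in\mathcal P_d$.*

*Proof.* Write $X_\mu(x)=\sqrt{n/d}\,(Ax)_\mu$ and $e=(0,\sqrt d)$, so that $X_\mu(e)=\xi_\mu$. We may assume that (3) holds on the event. We may also assume that the empirical fourth moments of $\xi_\mu$, and of $X_\mu(E_l)$ for $l\le l_d$, are bounded by constants depending on $l$, where $l_d\to\infty$ slowly. Choose one pair $(v,g)$ for each outcome.

We will repeatedly shrink the event while keeping its probability $e^{-o(n)}$. This allows us to fix any quantity with $e^{o(n)}$ possible values, and to discard any exponentially unlikely event.

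**Step 1: fixing the non-Gaussian parts.** The eigenvalues of $v_s$ exceeding $d^{1/4}$ in modulus span a subspace of dimension $O(\sqrt d)$. Use polynomially fine nets for this subspace and for the restriction of $v_s$ to it. We may then fix a subspace $\mathcal H$ and a matrix $V'$ supported on it, such that
$$v_s=V'+V+o(\sqrt d),\qquad V\in\mathrm{Sym}(\mathcal H^\perp),\qquad \|V\|\le d^{1/4}.$$
Put $a_\mu=X_\mu((V',v_0))$ and $r_\mu=a_\mu+X_\mu(V)$.

The numbers $w_\mu=|r_\mu|+|a_\mu|+|\xi_\mu|$ satisfy $\sum w_\mu^2=O(n)$. By compactness, we may assume that their empirical law converges to a fixed law. Let $M_d\to\infty$ slowly, and let $\Sigma=\{\mu:w_\mu>M_d\}$. Then $|\Sigma|=o(n)$, and the empirical laws of $(w_\mu)_{\mu\notin\Sigma}$ are uniformly square-integrable.

Fix $\Sigma$, and fix a vector $r^\circ$ within $o(\sqrt d)$ of $(Av)_\Sigma$. Put $z^\circ=A_\Sigma^\top r^\circ$, where $A_\Sigma$ consists of the rows in $\Sigma$. On the event,
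$$\langle z^\circ,v\rangle=|r^\circ|^2+o(d)\ge-o(d). \tag{15}$$
Cauchy–Schwarz and the fourth-moment bounds give $\langle z^\circ,E_l\rangle=o(d)$ and $z_0^\circ=o(\sqrt d)$.

We may assume that the spectrum of $z_s^\circ$ converges. Before restriction to the event, $z_s^\circ$ is orthogonally invariant. For a bounded smooth test function, the linear spectral statistic of $S_\star-wOz_s^\circ O^\top$ is $O(\sqrt d)$-Lipschitz in $O\in SO(d)$. Deviations of order $d$ are therefore exponentially unlikely on the scale $n$. By (F3), we may assume that $z_s^\circ$ satisfies (ii).

The pairs $(a_\mu,\xi_\mu)$ are i.i.d. By Hoeffding's inequality for bounded functions, together with uniform square-integrability, we may assume that their empirical second moments over $\mu\notin\Sigma$ equal the population ones up to $o(1)$.

Now condition on the samples in $\Sigma$ and on all $(a_\mu,\xi_\mu)$. Choose values for which the event retains probability $e^{-o(n)}$. The vector $z^\circ$ is now deterministic. The *blocks* of $G_\mu$ on $\mathcal H^\perp$, for $\mu\notin\Sigma$, are still i.i.d. with their original law.

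Keep only those pairs of $\mathcal P_d$ that have the above decomposition and satisfy (15). On the event, one such pair satisfies
$$\frac1n\sum_{\mu\notin\Sigma}r_\mu\big(X_\mu(\Theta)+\sigma_1r_\mu+\sigma_2\xi_\mu\big)=\frac1d\langle g-z^\circ,\ \Theta+\sigma_1v+\sigma_2e\rangle+o(1), \tag{16}$$
uniformly over $\Theta\in\mathrm{Sym}(\mathcal H^\perp)$ with $\|\Theta\|\le1$ and over $|\sigma_1|,|\sigma_2|\le1$.

**Step 2: replacing the blocks.** Fix $M$, and let $[\cdot]$ denote clipping to $[-M,M]$. Put $r'_\mu=[a_\mu]+X_\mu(V)$ and
$$J_\mu=[r'_\mu]\big(X_\mu(\Theta)+\sigma_1[r'_\mu]+\sigma_2[\xi_\mu]\big)+(r'_\mu-[r'_\mu])^2,$$
$$\mathsf M=\min_{(v,g)}\ \max_{\Theta,\sigma}\Big\{\sum_{\mu\notin\Sigma}J_\mu-\frac nd\langle g-z^\circ,\Theta+\sigma_1v+\sigma_2e\rangle\Big\}.$$
By uniform square-integrability and (3), on our event $\mathsf M\le\varepsilon_Mn$, where $\varepsilon_M\downarrow0$ as $M\to\infty$.

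Conversely, suppose $\mathsf M\le5\varepsilon_Mn$ and the blocks define an operator of bounded norm. Testing $(\Theta,\sigma)=0$ shows that clipping changes $r'$ little in $\ell^2$. Hence (16) holds with an error that tends to zero as $M\to\infty$.

Replace the two index sets by nets of size $e^{O(n)}$, at a cost of at most $\varepsilon_Mn$. This is possible because the objective is Lipschitz when the design has bounded norm. Write $\mathsf H(x,y)$ for the objective on these nets, and define
$$\mathsf M_\vartheta=-\frac1\vartheta\log\sum_x\Big(\sum_ye^{\vartheta\mathsf H(x,y)}\Big)^{-1}.$$
It differs from the discrete min-max by $O(n/\vartheta)$. Fix $\vartheta$ large enough that this is at most $\varepsilon_Mn/2$. Adding the term $J_\mu$ changes $\mathsf M_\vartheta$ by
$$\iota_\mu=-\frac1\vartheta\log\Big\langle\big\langle e^{\vartheta J_\mu}\big\rangle_y^{-1}\Big\rangle_x,$$
where the two Gibbs averages are independent of block $\mu$.

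We have $|J_\mu-(r_\mu'-[r_\mu'])^2|\le C_M(1+|X_\mu(\Theta)|)$. Since $\|\Theta\|\le1$, each fixed exponential moment of $X_\mu(\Theta)$ is bounded for large $d$. The fourth moment of $r_\mu'$ is bounded too. By Jensen's inequality, $\mathbb Ee^{-\vartheta\iota_\mu}$ and $\mathbb E\iota_\mu^2$ are bounded, conditionally on the other blocks. This holds for original and for Gaussian blocks.

The Doob martingale of $\mathsf M_\vartheta$ thus has increments with bounded conditional variances and exponential lower tails. Consequently $\operatorname{Var}\mathsf M_\vartheta=O(n)$, and a downward deviation of order $n$ is exponentially unlikely. Our event has probability $e^{-o(n)}$, so
$$\mathbb E\mathsf M_\vartheta\le\big(\tfrac52\varepsilon_M+o(1)\big)n .$$

Now replace the blocks by GOE blocks one at a time. We claim that each replacement changes $\mathbb E\iota_\mu$ by $o(1)$, uniformly in the Gibbs weights.

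To see this, approximate the inner and outer averages by finitely many independent draws from the Gibbs weights. The moment bounds above control these averages and their reciprocals, so the approximation is uniform in probability. The approximant belongs to an equicontinuous family of functions of finitely many variables $X_\mu(V)$ and $X_\mu(\Theta)$.

These variables have the same covariance in both designs. For an original block, any fixed linear combination of them is a centered weighted sum of independent $\chi_1^2$ variables, with weights $O(d^{-1/4})$ and bounded variance. They are therefore jointly asymptotically Gaussian. The $L^2$ bound on $\iota_\mu$ turns this into convergence of expectations, which proves the claim.

Summing over $\mu$ and using Chebyshev's inequality, we get $\mathsf M\le5\varepsilon_Mn$ with probability tending to one for Gaussian blocks. Let $M\to\infty$ slowly. With probability tending to one, some retained pair satisfies (16) with Gaussian blocks.

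**Step 3: restoring the Gaussian design.** The law of the Gaussian blocks and equation (16) are both invariant under rotations of the sample space. So the vectors $(a_\mu)$ and $(\xi_\mu)$ matter only through their Gram matrix, up to $o(n)$. We may replace them by their counterparts in the Gaussian design. These are independent of the blocks and have the same second moments.

Next add $|\Sigma|$ fresh Gaussian rows. They are independent of the chosen pair, and change $A^\top Av$ by $o(\sqrt d)$.

Put $z'=g-A^\top Av$. By (15) and (16), we have $z'_0=o(\sqrt d)$ and $\langle z',v\rangle\ge-o(d)$. Also by (16), the $\mathcal H^\perp$ block of $z'_s-z_s^\circ$ has nuclear norm $o(d)$. Its other blocks have rank $O(\sqrt d)$ and norm $O(\sqrt d)$, so they too have nuclear norm $o(d)$.

Thus $z'_s-z_s^\circ$ is within $o(\sqrt d)$ of a matrix of rank $o(d)$ and norm $O(\sqrt d)$. Such matrices have an $o(\sqrt d)$-net of size $e^{o(n)}$. Take the most likely point of this net, and add $z_s^\circ$ to obtain $z$. Then (iii) holds. Properties (i) and (ii) pass from $z_s^\circ$ to $z$, because their difference has nuclear norm $o(d)$. ∎

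## Appendix E. Proof of Result 1

Lemma 1 gives the unique solution of (1), and Lemma 2 gives the rank. Suppose that the error bound fails with probability bounded away from zero along a subsequence. The constant $c$ in that bound will be determined by the estimates below.

With probability tending to one, the network design is $o(1)$-regular and satisfies Lemma 2, at fixed deterministic rates. Let $\mathcal P_d$ consist of all pairs $(v,A^\top Av)$ that arise from some such design $A$ and a second-order point violating the bound. Apply Lemma 7, taking as the $E_l$ the matrices
$$E_{\delta,b}=\mathbb E\,\Pi(S_\star+\delta Z-bI)-S_\star,\qquad \delta,b\in\mathbb Q .$$
Their operator norms are bounded, since $\Pi$ discards only bounded eigenvalues. By (ii) and (F3), the tilt $z$ satisfies the assumption of Appendix C.

Write $g^{\rm net}$ for the second component of a pair in $\mathcal P_d$. Choose $g=g^{\rm net}-z+o(1)$ so that $(S,g)\in\mathcal M$ with the matrix $B$ of Lemma 2. On the event in (iii), intersected with (3), we have $|A^\top Av-g|=o(\sqrt d)$ and $|\rho-1|\le C\alpha^{-1/2}$. So Lemma 6 applies.

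Pass to a subsequence on which $\rho$ and $\nu_d$ converge. The limit $\nu$ is stable, by Lemma 2(c) and Lemma 4 applied to the network designs from which the pairs arose. Let $t_0$ be as in Lemma 4.

Since $k+t_0>0$ holds $\nu$-almost everywhere, there is $\varepsilon_d\to0$ such that fewer than $\varepsilon_d^2d^2$ pairs $(i,j)$ have $\beta_j>(t_0+\varepsilon_d)s_i$. Let $\theta$ be the $\lceil\varepsilon_dd\rceil$-th smallest of $s_1,\dots,s_p$. Then $\theta\le C\omega$, and apart from $o(d)$ exceptional indices,
$$s_i\ge\theta,\qquad \beta_j\le(t_0+o(1))\,\theta . \tag{17}$$

### E.1 The mismatch is exponentially small

Put $a=t_0-\sqrt\rho$, so that $a\le C\alpha^{-1/2}$. We show that $a\le e^{-c\alpha}$. We may suppose $a\ge e^{-\alpha}$. Take $\Lambda=[\sqrt\rho,\sqrt\rho+a/10]$.

For $t\ge\sqrt\rho$,
$$\tfrac12(x_t-1-\log x_t)\le(t-\sqrt\rho)^2/\rho, \tag{18}$$
which is at most $a^2/50$ on $\Lambda$. By the first identity in (6),
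$$f(t_0)-f(t)=\Big[\log\frac t{t_0}+1-\frac t{t_0}\Big]+\int\Big[\log\frac{k+t_0}{|k+t|}-\frac{t_0-t}{k+t_0}\Big]d\nu .$$
The first bracket is at most $-(t_0-t)^2/2\le-0.4a^2$.

For the integrand, put $y=(t_0-t)/(k+t)$. Since $k+t_0>0$, either $y\ge0$ or $y<-1$. In both cases
$$\log|1+y|-\frac y{1+y}\le\tfrac12\log(1+y^2)\le\tfrac12\log\Big(1+\frac{a^2}{(k+t)^2}\Big).$$
The average of the last expression over $\Lambda$ is at most $C_0\min\{1,a^2/(k+t_0)^2\}$, with $C_0$ absolute. Lemma 6 therefore gives $t\in\Lambda$, $h$ and $\delta$ such that $\mathcal I=\mathcal I(h,\delta)$ satisfies
$$\mathcal I\le-\frac{na^2}3+C_0\sum_{i,j}\min\Big\{1,\frac{a^2}{(k_{ij}+t_0)^2}\Big\}+o(n). \tag{19}$$

Let $a\le u\le1/4$, and consider a non-exceptional pair with $k_{ij}+t_0\le u$. It satisfies $\beta_j\ge(t_0-u)s_i$. By (17), both $s_i$ and $\beta_j/t$ lie within $Cu\omega$ of $\theta$. Both are eigenvalues of $Y_t$.

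Apply (T2) to a slightly larger window. By Hoffman–Wielandt, passing from $h_t$ to $h$ and rounding the parameters affects only $o(d)$ eigenvalues. We obtain
$$\#\{(i,j):k_{ij}+t_0\le u\}\le\mathcal I/L+C_L'\,u^2d^2+o(d^2).$$
Sum this over the dyadic values $u=2^la\le1/4$, with weights $4^{1-l}$. Each remaining pair contributes at most $64a^2$. The sum in (19) is then at most
$$6\,\mathcal I/L+C_L''\,a^2\log(1/a)\,d^2+o(d^2).$$
Choose $L=6C_0$. Then (19) becomes $\alpha a^2/3\le Ca^2\log(1/a)$, so $a\le e^{-c\alpha}$.

### E.2 The state evolution holds approximately

From now on, $\varepsilon$ denotes any quantity bounded in modulus by $e^{-c\alpha}$ for some $c>0$ and all large $d$. Square roots and polynomial factors in $\alpha$ preserve this class.

Apply Lemma 6 again, now with $\Lambda=[t_+,t_++e^{-\alpha}]$ and $t_+=\max(t_0,\sqrt\rho)$. On this interval $f(t)\ge f(t_0)$, and $x_t=1+\varepsilon$ by Section E.1. By (18), we obtain $t\ge t_0$, $h$ and $\delta$ with $\mathcal I(h,\delta)\le\varepsilon n$. Put $b=\lambda_0/t$, and pass to a subsequence on which $t$ and $\delta$ converge.

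Since $t\ge t_0$, (17) shows that $S$ keeps the $p$ largest eigenvalues of $Y_t$, up to errors $o(1)$ and $o(d)$ exceptions. The exceptional $\beta_j$ are at most $5s_p$. Hence
$$|Y_t-S|^2\le\operatorname{dist}(Y_t,\mathcal C_p)^2+o(d). \tag{20}$$

Define
$$\Psi_{u,b',w}(S')=|S'-S_\star|^2-2\langle uh_s-b'I-wz,\ S'-S_\star\rangle .$$
Its minimum over $\mathcal C_p$ is the difference of the squares of two functions listed in (T1). This minimum is therefore within $\varepsilon d$ of its expectation under $h^\delta$.

For $w=0$, the expectation is $d\,\Phi(u\delta,b')+o(d)$. For $(u,b',w)=(1,b,1/t)$, use $\Pi(S_\star+\delta Z-bI)$ as a candidate. The expectation is then at most $d\,\Phi(\delta,b)+2\langle z,E_{\delta,b}\rangle/t+o(d)$. The middle term is $o(d)$ for rational $(\delta,b)$, by Lemma 7(i). The resulting bound extends to all $(\delta,b)$, because the expected minimum is $O(d)$-Lipschitz in these parameters.

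Together with (20), this gives
$$\Psi_{1,b,0}(S)+\frac2t\langle z,v\rangle\le d\big(\Phi(\delta,b)+\varepsilon\big),\qquad \Psi_{u,b',0}(S)\ge d\big(\Phi(u\delta,b')-\varepsilon\big). \tag{21}$$
Since $\langle z,v\rangle\ge-o(d)$, we conclude that $\langle z,v\rangle=\varepsilon d$. We also conclude that $S$ minimizes $\Psi_{1,b,0}$ up to $\varepsilon d$.

Put $P=\langle h_s,S-S_\star\rangle/d$ and $T=\operatorname{Tr}(S-S_\star)/d$. Then
$$\Psi_{u,b',0}(S)/d=\mathcal E(S)-2uP+2b'T .$$
Vary $u$ and $b'$ in (21) by the square root of the error there, in both directions. Since $\nabla\Phi$ is Lipschitz,
$$2P=-\delta\,\partial_1\Phi+\varepsilon,\qquad 2T=\partial_2\Phi+\varepsilon,\qquad \mathcal E(S)=\Phi-\delta\,\partial_1\Phi-b\,\partial_2\Phi+\varepsilon . \tag{22}$$

On the other hand, the definitions of $\delta_t$ and $h_t$ give
$$\frac{|v|^2}d=2\alpha\delta^2x_t+o(1),\qquad \langle h_t,v\rangle=|v|^2\Big(1-\frac t{x_t}\Big).$$
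We have $x_t=1+\varepsilon$, and $h_0=\varepsilon\sqrt d$ by (T1). Therefore
$$\mathcal E(S)=2\alpha\delta^2-\frac\Delta2+\varepsilon,\qquad P=2\alpha\delta^2(1-t)+\varepsilon . \tag{23}$$
Equations (22) and (23) show that $(\delta,t)$ solves (1) up to $\varepsilon$. By Lemma 1, it lies within $\varepsilon$ of the exact solution.

### E.3 Test error, training loss and spectrum

The first identity in (23) now gives $\mathcal E(S)=\mathcal E_{\rm RS}+\varepsilon$.

For the network design from which the pair arose,
$$|Av|^2=\langle g^{\rm net},v\rangle=\rho|v|^2+\langle z,v\rangle+o(d).$$
By (2) and (22),
$$\frac{\mathcal L(S)}{d^2}=4\alpha^2t^2\delta^2+\lambda T+\varepsilon=\mathcal L_{\rm RS}+\varepsilon .$$

Finally, let $y_i$ be the eigenvalues of $S_\star+h_s-bI$. Near-optimality of $S$ for $\Psi_{1,b,0}$ and Hoffman–Wielandt give
$$\sum_{i\le p}\big(s_i-(y_i)_+\big)^2\le\varepsilon d .$$
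By the Poincaré inequality, the variances of the eigenvalues of $S_\star+\delta Z$ have a bounded sum. The last test in (T1) therefore places $(y_i)$ within $\varepsilon\sqrt d$ of the mean eigenvalues of $S_\star+\delta Z-bI$. Moving $(\delta,b)$ to the exact solution costs another $\varepsilon\sqrt d$. Hence $\sum_{i\le p}(s_i-\bar s_i)^2\le\varepsilon d$.

All three errors are at most $e^{-c\alpha}$, with $c$ depending only on $(\kappa,\mu_\star,\Delta,\lambda)$. If the constant in Result 1 is taken smaller than this $c$, and $\alpha_0$ is large, this contradicts the definition of $\mathcal P_d$. ∎
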